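\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Op}{Op}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fb}{\mathsf{b}}
\newcommand{\no}[1]{{:}\,#1\,{:}}

\begin{document}

\title[Characteristic Polynomials and Dependent Coordinates]{Characteristic Polynomials \\ of Sample Covariance Matrices: \\ The Case of Dependent Coordinates}
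\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study real and complex sample covariance matrices formed from $n$ independent observations in dimension $m\asymp n$. The coordinates of an observation may be dependent, and the population covariance may be any matrix with spectrum bounded away from $0$ and $\infty$. For fixed $k\ge2$, we assume that the centered quadratic forms of the standardized observations are bounded in $L^k$ by a constant times the Hilbert--Schmidt norm. We determine the asymptotics of the $k$th-order correlation function of the characteristic polynomial at regular bulk points and at regular soft edges. They agree with those for Gaussian observations up to an explicit factor, which depends on the distributions only through the fourth moments. The assumption holds for independent entries with $2k$ bounded moments, symmetric or not, and for all isotropic log-concave distributions.
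\end{abstract}

\maketitle

\section{Introduction}

Averages of products of characteristic polynomials are among the few local statistics of random matrices that can be computed directly, both for invariant ensembles \cite{BH1,BH2,DL} and for matrices with independent entries \cite{GK,Ko1,Ko2,Ko3,Sh}. This paper is about matrices which belong to neither class. We consider the $k$th-order correlation function
\begin{equation}
f(\lambda_1,\dots,\lambda_k):=\ee\prod_{a=1}^k\det(\lambda_a-Z),
\qquad Z:=\frac1n\sum_{i=1}^n\Sigma^{1/2}y_iy_i^*\Sigma^{1/2},
\end{equation}
where $k\ge2$ is fixed and $Z$ is of one of the following two types.

\medskip
\textbf{Complex Observations.}
The $y_i$ are independent random vectors in $\mathbb C^m$, and $\Sigma$ is a deterministic positive definite Hermitian matrix. We put $\tau:=1$, $d:=2m$ and $\hat y_i:=\sqrt2\,(\re y_i,\im y_i)\in\mathbb R^d$.

\medskip
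\textbf{Real Observations.}
The $y_i$ are independent random vectors in $\mathbb R^m$, and $\Sigma$ is a deterministic positive definite real symmetric matrix. We put $\tau:=2$, $d:=m$ and $\hat y_i:=y_i$.

\medskip
The dimension $m$, the matrix $\Sigma$ and the laws of the $y_i$ may depend on $n$. Throughout, we assume that there is a constant $K$ such that $\gamma:=m/n$ and the eigenvalues $\sigma_1,\dots,\sigma_m$ of $\Sigma$ lie in $[K^{-1},K]$, and such that
\begin{equation}\label{Q}
\ee\,\hat y_i\hat y_i^T=\id,\qquad
\big(\ee\,|\hat y_i^TA\hat y_i-\tr A|^k\big)^{1/k}\le K\|A\|_2
\end{equation}
for all $i$ and all real $d\times d$ matrices $A$. Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For $k=2$, the inequality is simply a variance bound for quadratic forms.

Condition \eqref{Q} holds if the coordinates of $\hat y_i$ are independent with mean $0$, variance $1$ and uniformly bounded moments of order $2k$ \cite[Lemma B.26]{BS}. Moments of this order already enter the definition of $f$. The condition also holds if $\hat y_i$ is isotropic and log-concave. Indeed, \textsc{Letwin} \cite[Theorem 1.2]{Le} proved that then $\operatorname{Var}(\hat y_i^TA\hat y_i)\le8\|A\|_2^2$, and the $L^k$ and $L^2$ norms of quadratic polynomials are comparable under log-concave measures, uniformly in the dimension \cite{CW}.

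\textsc{K\"osters} \cite{Ko2,Ko3} found the asymptotics of $f$ for $k=2$, $\Sigma=\id$ and i.i.d.\ entries with a finite fourth moment. In the non-square complex case \cite{Ko3} he obtained the sine kernel in the bulk and the Airy kernel at the edges, each multiplied by the exponential of the fourth cumulant, and he gave the real analogues. \textsc{T.~Shcherbina} \cite{Sh} extended the complex results to all even $k$, for $\Sigma=\id$ and symmetrically distributed i.i.d.\ entries with $2k$ moments. \textsc{Desrosiers} and \textsc{Liu} \cite{DL} treated products of characteristic polynomials in the classical $\beta$-ensembles. For dependent coordinates with concentrated quadratic forms, \textsc{Fan}, \textsc{Ma}, \textsc{Paquette} and \textsc{Wang} \cite{FMPW} and \textsc{Ma} and \textsc{Misiakiewicz} \cite{MM} proved local laws, and \textsc{Chen} and \textsc{Lyu} \cite{CL} proved the Tracy--Widom law. These results on eigenvalues do not determine $f$, which is sensitive to rare events and retains a non-universal factor.

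We extend the main theorems of \cite{Ko3} and \cite{Sh} to all distributions satisfying \eqref{Q}, to general $\Sigma$, and to every order $k$ in both the real and the complex case. The main difficulty is the loss of independence within the observations, on which both earlier proofs rest. It also changes the answer: the exponent of the non-universal factor acquires a term which is quadratic in the fourth cumulants.

The global spectrum of $Z$ is described by the Mar\v cenko--Pastur function
$$
z(v):=\frac1v+\frac1n\sum_{j=1}^m\frac{\sigma_j}{1-\sigma_jv}.
$$
A point $\xi>0$ lies in the bulk if $\xi=z(w)$ with $\im w>0$, and the predicted number of eigenvalues per unit length is then $n\im w/\pi$. The soft edges are the values of $z$ at real critical points (see \cite{SC}). We consider numbers $w=w_n\in\mathbb C$ such that
\begin{equation}\label{reg}
\xi:=z(w)\in[K^{-1},K],\qquad |w|\in[K^{-1},K],\qquad \min_j|1-\sigma_jw|\ge K^{-1}.
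\end{equation}
Regularity conditions of this kind are standard (see \cite{KY}). For $\Sigma=\id$, the edges are $\xi_\pm:=(1\pm\sqrt\gamma)^2$, and for $0<\xi\in[\xi_-,\xi_+]$ we have
\begin{equation}\label{wmp}
w=\frac{\xi+1-\gamma+i\sqrt{(\xi-\xi_-)(\xi_+-\xi)}}{2\xi},\qquad
|w|^2=\frac1\xi,\qquad|1-w|^2=\frac\gamma\xi .
\end{equation}
In this case \eqref{reg} only requires that $\xi$ stay away from $0$.

Let $y_0$ be a vector for which $\hat y_0$ is standard Gaussian. The distributions enter our results through the fourth cumulant operator on $\mathbb C^m\otimes\mathbb C^m$,
$$
\mathcal C:=\frac1n\sum_{i=1}^n\ee\,(y_iy_i^*\otimes y_iy_i^*)-\ee\,(y_0y_0^*\otimes y_0y_0^*).
$$
With $M_v:=v\Sigma(\id-v\Sigma)^{-1}$, set
\begin{align}
B(v,v')&:=\frac1n\tr\big[\mathcal C(M_v\otimes M_{v'})\big]
+\frac1{2n^2}\tr\big[(\mathcal C(M_v\otimes M_{v'}))^2\big],\label{B}\\
E(\lambda)&:=\lambda^{m-n}\,w^{-n}\,e^{n(\lambda w-1)}\det(\id-w\Sigma).
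\end{align}
The trace $\tr[\mathcal C(A\otimes A')]$ is an averaged difference of covariances of quadratic forms, so it is $O(\|A\|_2\|A'\|_2)$ by \eqref{Q}. Hence $\|\mathcal C\|_2=O(m)$, and $B(v,v')=O(1)$ for $v,v'\in\{w,\bar w\}$.

The limit functions are matrix integrals. In the complex case, let $\mathcal M$ be the space of complex $k\times k$ matrices, $\mathbb G:=U(k)$, $\Tr:=\tr$ and $\Det:=\det$. In the real case, let $J$ be the direct sum of $k$ copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and put
$$
\mathcal M:=\{A\in\mathbb C^{2k\times2k}:(JA)^T=-JA\},\qquad
\mathbb G:=\{g\in U(2k):g^TJg=J\},
$$
$\Tr:=\frac12\tr$ and $\Det A:=\Pf(JA)$. In this case each entry of $\diag(v_1,\dots,v_k)$ is repeated twice. Let $dg$ be the Haar probability measure on $\mathbb G$, and let $dX$ be the Lebesgue measure on $\mathcal H:=\{X\in\mathcal M:X=X^*\}$ for the norm $(\Tr X^2)^{1/2}$. Writing $\mu:=\diag(\mu_1,\dots,\mu_k)$, define
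\begin{gather*}
d_l:=l+\tau l(l-1),\qquad P_l:=(2\pi)^{l/2}\prod_{j=1}^l\frac{(\tau j)!}{\tau!},\\
\mathbb S_{k,l}(\mu):=\int_{\mathbb G}\exp\Big(i\pi\Tr\big[\mu\,g\diag(\underbrace{1,\dots,1}_{l},\underbrace{-1,\dots,-1}_{k-l})\,g^*\big]\Big)\,dg,\\
\mathbb A_k(\mu):=(2\pi)^{-d_k/2}\int_{\mathcal H}\exp\Tr\big[\tfrac13(\id+iX)^3-\mu(\id+iX)\big]\,dX .
\end{gather*}
These are the Itzykson--Zuber integrals and the matrix Airy function known from the Gaussian ensembles \cite{BH1,BH2,DL}. The following statements concern the limit $n\to\infty$ under our standing assumptions. They hold uniformly for $(\mu_1,\dots,\mu_k)$ in compact subsets of $\mathbb R^k$.

\begin{theorem}\label{bulk}
Assume \eqref{Q}, \eqref{reg} and $\im w\ge K^{-1}$. Put $\kappa:=-w^2z'(w)$ and $\lambda_a:=\xi+\pi\mu_a/(n\im w)$. Then $\re\kappa$ is bounded below by a positive constant, and
\begin{equation}\label{bulkF}
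\frac{f(\lambda_1,\dots,\lambda_k)}{n^{\tau\lfloor k^2/4\rfloor}\prod_{a}|E(\lambda_a)|}
=\sum_{\substack{l+l'=k\\|l-l'|\le1}}D_l\,\exp(B_l)\,\mathbb S_{k,l}(\mu)+o(1),
\end{equation}
where, with principal branches of the powers,
\begin{align*}
B_l&:=\binom l2B(w,w)+ll'B(w,\bar w)+\binom{l'}2B(\bar w,\bar w),\\
D_l&:=\binom kl\frac{P_lP_{l'}}{P_k}\Big(\frac{2\im w}{|w|}\Big)^{2\tau ll'}
\kappa^{-d_l/2}\,\bar\kappa^{-d_{l'}/2}\Big(\frac{E(\xi)}{|E(\xi)|}\Big)^{l-l'}.
\end{align*}
\end{theorem}

For even $k$, the sum consists of the single term $l=k/2$, and $D_l>0$.

\begin{theorem}\label{edge}
Assume \eqref{Q}, \eqref{reg}, $w\in\mathbb R$, $z'(w)=0$ and $|z''(w)|\ge K^{-1}$. Let $s$ be the real cube root of $z''(w)/2$, and put $\lambda_a:=\xi+s\mu_an^{-2/3}$. Then
\begin{equation}\label{edgeF}
\Big(\frac{|ws|}{n^{1/6}}\Big)^{d_k}\,\frac{f(\lambda_1,\dots,\lambda_k)}{\prod_aE(\lambda_a)}
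=\exp\Big(\binom k2B(w,w)\Big)\,\mathbb A_k(\mu)+o(1).
\end{equation}
\end{theorem}

For comparison with \cite{Ko3}, we write out the simplest case. Let
$$
\mathbb S:=\frac{\sin\pi(\mu_1-\mu_2)}{\pi(\mu_1-\mu_2)},\qquad
\mathbb A:=\frac{\Ai(\mu_1)\Ai'(\mu_2)-\Ai'(\mu_1)\Ai(\mu_2)}{\mu_1-\mu_2},
$$
and let $\mathcal D:=(\mu_1-\mu_2)^{-1}(\partial_{\mu_2}-\partial_{\mu_1})$.

\begin{corollary}\label{cor}
Let $k=2$, $\Sigma=\id$ and $\gamma\to\gamma_\infty\in(0,\infty)$, and assume \eqref{Q}. Consider either of the following situations:
\begin{itemize}
\item[(i)] $\xi$ is a fixed point of $((1-\sqrt{\gamma_\infty})^2,(1+\sqrt{\gamma_\infty})^2)$, $\mathbb K:=\mathbb S$,
$$\varrho:=\sqrt{(\xi-\xi_-)(\xi_+-\xi)}/(2\pi\xi),\qquad\lambda_a:=\xi+\mu_a/(n\varrho);$$
\item[(ii)] $\xi=\xi_\pm$, where $\gamma_\infty\ne1$ for the lower sign, $\mathbb K:=\mathbb A$,
$$\varrho:=\gamma^{1/6}\xi^{-2/3}n^{-1/3},\qquad\lambda_a:=\xi\pm\mu_a/(n\varrho).$$
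\end{itemize}
Then, with $b^*:=m^{-1}\tr\mathcal C+\frac12m^{-2}\tr\mathcal C^2$,
$$
\frac{n^{n+m}(\lambda_1\lambda_2)^{(n-m)/2}e^{-n(\lambda_1+\lambda_2)/2}}{\varrho\,(n\xi\varrho^2)^{\tau-1}}\cdot\frac{f(\lambda_1,\lambda_2)}{n!\,m!}
=\exp(b^*)\,\mathcal D^{\tau-1}\mathbb K(\mu_1,\mu_2)+o(1).
$$
\end{corollary}

For the i.i.d.\ entries of \cite{Ko3}, $m^{-1}\tr\mathcal C$ is the fourth cumulant and $\tr\mathcal C^2=O(m)$. Thus Corollary \ref{cor} contains Theorems 1.1--1.4 of that paper. The hypothesis $m=\gamma_\infty n+o(n^{1/3})$ made there is needed only to replace $\xi_\pm$ by their limits.

The quadratic term in $b^*$ cannot be omitted. Let $m$ be an odd prime, and let the $y_i$ be copies of the vector $y$ with coordinates $\exp(i\vartheta+2\pi i(pj^2+qj)/m)$, $1\le j\le m$. Here $\vartheta,p,q$ are independent and uniform on $[0,2\pi]$, $\{1,\dots,L\}$ and $\{1,\dots,m\}$. For $L=m$, the moments up to order four are those of independent uniform phases, so \eqref{Q} holds with $k=2$. Passing to $L=(m+1)/2$ preserves the covariance and increases $K$ by a factor of at most $\sqrt2$. For an independent copy $y'$, Gauss sums give $\ee|y^*y'|^4=m^3/L+(1-1/L)m^2$. Hence $\tr\mathcal C=-m$ and $\tr\mathcal C^2=\ee|y^*y'|^4-2m^2+2m\sim m^2$, so that $b^*\to-1+\frac12$.

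Section 2 derives the above results from an integral representation of $f$. Section 3 establishes this representation and the estimates that go with it.

\section{The Proofs of Theorems \ref{bulk} and \ref{edge}}

Constants $c,C>0$ may depend on $k$, $K$ and a bound for the $\mu_a$, but not on $n$. Let $\Lambda:=\diag(\lambda_1,\dots,\lambda_k)$, and let $\Delta$ denote the Vandermonde product. We write $dU$ for the law of $U=g\diag(e^{i\theta_1},\dots,e^{i\theta_k})g^*$ under the probability measure
\begin{equation}\label{dyson}
\frac{(\tau!)^k}{(2\pi)^k(\tau k)!}\,|\Delta(e^{i\theta})|^{2\tau}\,d\theta\,dg
\qquad\text{on }[-\pi,\pi]^k\times\mathbb G .
\end{equation}
This is the circular unitary ensemble for $\tau=1$ and the circular symplectic ensemble for $\tau=2$. We also need Mehta's integral
\begin{equation}\label{mehta}
\int_{\mathbb R^l}|\Delta(x)|^{2\tau}e^{-\kappa|x|^2/2}\,dx=P_l\,\kappa^{-d_l/2}\qquad(\re\kappa>0).
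\end{equation}
See \cite{Fo} for both normalizations. Finally, put $c_l:=\prod_{j=0}^{k-1}(l+\tau j)!/(\tau j)!$.

Everything we need to know about the distributions is contained in the next proposition, which is proved in Section 3.

\begin{proposition}\label{rep}
There is a polynomial $F(V,\Lambda)$ in $V\in\mathcal M$ and $\lambda_1,\dots,\lambda_k$ such that, for $\lambda_a\ne0$, real $\rho\ne0$ and $V=\rho U$,
\begin{equation}\label{intrep}
f(\lambda_1,\dots,\lambda_k)=\frac{c_n}{n^{kn}}(\Det\Lambda)^{m-n}\int\frac{e^{n\Tr\Lambda V}}{(\Det V)^n}\,F(V,\Lambda)\,dU .
\end{equation}
For $V=g\diag(v_1,\dots,v_k)g^*$ with $g\in\mathbb G$ and complex $v_a,\lambda_a$, it has the following properties.
\begin{itemize}
\item[(a)] If $0<\varepsilon<1$ and $|v_a|,|\lambda_a|\le1/\varepsilon$ for all $a$, then
$$|F(V,\Lambda)|\le C_\varepsilon\prod_{a=1}^k\prod_{j=1}^m\max\{|1-\sigma_jv_a|,\varepsilon\}.$$
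\item[(b)] If \eqref{reg} holds, $w_a\in\{w,\bar w\}$, $v_a-w_a\to0$ and $\lambda_a-\xi\to0$, then, uniformly in $g$,
$$\frac{F(V,\Lambda)}{\prod_a\det(\id-v_a\Sigma)}=\exp\Big(\sum_{a<b}B(w_a,w_b)\Big)+o(1).$$
\end{itemize}
\end{proposition}

Introduce the functions
$$
\varphi(v):=\xi v-\log v+\frac1n\sum_j\log(1-\sigma_jv),\qquad
G(V):=\frac{e^{n\xi\Tr V}}{(\Det V)^n}F(V,\Lambda).
$$
Then $e^{n\varphi}$ is single-valued and $\varphi'=\xi-z$. By \eqref{reg}, each derivative of $\varphi$ is bounded on discs of a fixed radius around $w$ and $\bar w$. Stirling's formula and \eqref{dyson} turn \eqref{intrep} into
\begin{equation}\label{start}
f=(1+o(1))\frac{n^{d_k/2}(\Det\Lambda)^{m-n}}{e^{kn}P_k}
\iint G(V)\,e^{n\Tr[(\Lambda-\xi)V]}\,|\Delta(e^{i\theta})|^{2\tau}d\theta\,dg,
\end{equation}
where $v_a=\rho e^{i\theta_a}$.

Circles are suitable contours for every $\Sigma$. The reason is that $\re\varphi(\rho e^{i\theta})=u(\cos\theta)$ with the concave function
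$$
u(t):=\xi\rho t-\log|\rho|+\frac1{2n}\sum_j\log(1-2\sigma_j\rho t+\sigma_j^2\rho^2).
$$
Suppose that the circle contains a point $v_0=\rho e^{i\theta_0}$ with $v_0-w\to0$, and write $t_a:=\cos\theta_a$ for $0\le a\le k$. We claim that for large $n$,
\begin{equation}\label{dom}
|G(V)|\le C\,|e^{nk\varphi(v_0)}|\exp\Big(n\sum_{a=1}^k\big[u'(t_0)(t_a-t_0)-c(t_a-t_0)^2\big]\Big).
\end{equation}
To see this, apply Proposition \ref{rep}(a) with a small fixed $\varepsilon\le\min_j|1-\sigma_jv_0|/e$. On any bounded subinterval of $[0,\infty)$ we have
$$\log\max\{x,e^{-2}\}\le(x-1)-c(x-1)^2 .$$
Use this for
$$x=\frac{|1-\sigma_jv_a|^2}{|1-\sigma_jv_0|^2}=1-\frac{2\sigma_j\rho}{|1-\sigma_jv_0|^2}(t_a-t_0)$$
and sum over $j$ and $a$. Since $m/n$ and the moduli of the coefficients of $t_a-t_0$ are bounded below, \eqref{dom} follows.

In the next two proofs we may pass to subsequences along which all bounded parameters, including $\mu$, converge. Dominated convergence then gives the asserted uniformity.

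\begin{proof}[Proof of Theorem \ref{bulk}]
Take $\rho:=|w|$ and $v_0:=w=\rho e^{i\theta_0}$. Then $\theta_0$ stays in a compact subset of $(0,\pi)$. Since $\varphi'(w)=0$, we have
$$\varphi(\rho e^{i\theta})=\varphi(w)-\tfrac12\kappa(\theta-\theta_0)^2+O(|\theta-\theta_0|^3)$$
near $\theta_0$. Taking real parts gives $u'(t_0)=0$ and $\re\kappa=-u''(t_0)\sin^2\theta_0\ge c$. Moreover, $|t_a-t_0|\ge c\,\big||\theta_a|-\theta_0\big|$. Thus \eqref{dom} yields
\begin{equation}\label{dombulk}
|G(V)|\le C\,|e^{nk\varphi(w)}|\exp\Big(-cn\sum_a(|\theta_a|-\theta_0)^2\Big).
\end{equation}
The factor $e^{n\Tr[(\Lambda-\xi)V]}$ is bounded.

Split $[-\pi,\pi]^k$ according to the signs of the $\theta_a$. By symmetry, the $\binom kl$ regions with $l$ positive and $l'=k-l$ negative angles contribute equally. In one of them, substitute
$$\theta_a=\theta_0+x_a/\sqrt n\quad(a\le l),\qquad\theta_a=-\theta_0+x_a/\sqrt n\quad(a>l),$$
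and write $x=(x',x'')\in\mathbb R^l\times\mathbb R^{l'}$. For fixed $x$ with distinct coordinates, the following relations hold up to factors $1+o(1)$:
\begin{align*}
G(V)&\sim e^{nl\varphi(w)+nl'\varphi(\bar w)}\exp\big(B_l-\tfrac12\kappa|x'|^2-\tfrac12\bar\kappa|x''|^2\big),\\
|\Delta(e^{i\theta})|^{2\tau}d\theta&\sim n^{-(d_l+d_{l'})/2}(2\sin\theta_0)^{2\tau ll'}|\Delta(x')\Delta(x'')|^{2\tau}dx,\\
e^{n\Tr[(\Lambda-\xi)V]}&\sim e^{n\re w\sum_a(\lambda_a-\xi)}\exp\big(i\pi\Tr[\mu\,g\diag(\id_l,-\id_{l'})g^*]\big).
\end{align*}
The first uses Proposition \ref{rep}(b) and the symmetry $B(v,v')=B(v',v)$. In the second, the left side is bounded by a constant times the right side for all $x$. Hence \eqref{dombulk} provides an integrable majorant. Note also that
\begin{equation}\label{Ephi}
E(\lambda)=\lambda^{m-n}e^{-n}e^{n\varphi(w)}e^{n(\lambda-\xi)w}.
\end{equation}
By \eqref{mehta} and the identity $d_k-d_l-d_{l'}=2\tau ll'$, these $\binom kl$ regions therefore contribute
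$$n^{\tau ll'}\prod_a|E(\lambda_a)|\,\big(D_l\exp(B_l)\,\mathbb S_{k,l}(\mu)+o(1)\big)$$
to \eqref{start}. The product $ll'$ attains its maximum $\lfloor k^2/4\rfloor$ exactly when $|l-l'|\le1$. This proves \eqref{bulkF}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{edge}]
Now $\varphi'(w)=\varphi''(w)=0$ and $\varphi'''(w)=-2s^3$, where $c\le|s|\le C$. Take $v_0:=\rho:=w-s^{-1}n^{-1/3}$ and $\theta_0:=0$. Taylor's formula gives $n(\varphi(\rho)-\varphi(w))=O(1)$ and
$$u'(1)=\rho\varphi'(\rho)+\rho^2\varphi''(\rho)=2w^2s^2n^{-1/3}+O(n^{-2/3}).$$
Substitute $\theta_a=-x_a/(\rho sn^{1/3})$. By \eqref{dom} and the bound $|v_a-w|\le Cn^{-1/3}(1+|x_a|)$, we have
$$\big|e^{-nk\varphi(w)}G(V)\,e^{n\Tr[(\Lambda-\xi)(V-w)]}\big|\le Ce^{-c|x|^2+C|x|}$$
on the whole domain of integration. For fixed $x$,
$$v_a=w-\frac{1+ix_a}{sn^{1/3}}+O(n^{-2/3}).$$
With $X:=g\diag(x_1,\dots,x_k)g^*$, Proposition \ref{rep}(b) therefore shows that the expression between the absolute value signs equals
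$$\exp\Big(\binom k2B(w,w)+\Tr\big[\tfrac13(\id+iX)^3-\mu(\id+iX)\big]\Big)+o(1).$$
Furthermore, $|\Delta(e^{i\theta})|^{2\tau}d\theta\sim|wsn^{1/3}|^{-d_k}|\Delta(x)|^{2\tau}dx$, and the left side is everywhere bounded by a constant times the right side.

By Weyl's integration formula, the image of $P_k^{-1}|\Delta(x)|^{2\tau}dx\,dg$ is a multiple of $dX$. Testing against $e^{-\Tr X^2/2}$ and using $\dim\mathcal H=d_k$ shows that the multiple is $(2\pi)^{-d_k/2}$. Now \eqref{edgeF} follows from \eqref{start}, \eqref{Ephi} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{wmp}, the theorems apply after enlarging $K$, and $|E(\xi)|^2=\xi^{m-n}\gamma^me^{n\xi-n-m}$. Also by \eqref{wmp}, the logarithm of $\lambda^{(n-m)/2}e^{-n\lambda/2}|E(\lambda)|$ has derivative $0$ at $\xi$. Its second derivative is $O(n)$, while $\lambda_a-\xi=O(n^{-2/3})$. Stirling's formula thus gives
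\begin{equation}\label{norm2}
\frac{n^{n+m}}{n!\,m!}\prod_{a=1}^2\lambda_a^{(n-m)/2}e^{-n\lambda_a/2}|E(\lambda_a)|=\frac{1+o(1)}{2\pi n\sqrt\gamma}.
\end{equation}
Since $M_w$ is a scalar of modulus $\gamma^{-1/2}$, we have $B(w,\bar w)=b^*$. We identify a traceless element of $\mathcal H$ with a vector $t\in\mathbb R^{2\tau+1}$, so that its first diagonal entry is $t_1$ and its eigenvalues are $\pm|t|$.

In case (i), $\im w=\pi\varrho$. From $z(v)-\xi=\xi(v-w)(v-\bar w)/(v(1-v))$ we get $|\kappa|=2\pi\varrho\xi/\sqrt\gamma$. Hence
$$\frac{n^\tau D_1}{2\pi n\sqrt\gamma}=\big(\tfrac23\pi^2\big)^{\tau-1}\varrho\,(n\xi\varrho^2)^{\tau-1}.$$
Moreover, $\mathbb S_{2,1}$ is the mean of $e^{i\pi(\mu_1-\mu_2)t_1}$ over the unit sphere. There $t_1$ has density $\frac12$ if $\tau=1$ and $\frac34(1-t_1^2)$ if $\tau=2$. Integration gives $(\frac23\pi^2)^{\tau-1}\mathbb S_{2,1}=\mathcal D^{\tau-1}\mathbb S$.

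In case (ii), $w=1/(1\pm\sqrt\gamma)$ and $s^3=\pm\xi^2/\sqrt\gamma$. Hence $E(\lambda_1)E(\lambda_2)>0$ and
$$(n^{1/6}/|ws|)^{d_2}=n\sqrt\gamma\,\varrho\,(n\xi\varrho^2)^{\tau-1}.$$
Putting $\zeta:=2+i\Tr X$ and performing the Gaussian integral over $t$, we find
$$\frac{\mathbb A_2(\mu)}{2\pi}=\frac1{4\pi^{3/2}i}\int_{2+i\mathbb R}
\exp\Big(\frac{\zeta^3}{12}-\frac{\mu_1+\mu_2}2\zeta-\frac{(\mu_1-\mu_2)^2}{4\zeta}\Big)\frac{d\zeta}{\zeta^{\tau+1/2}}.$$
For $\tau=1$ the right side equals $\mathbb A$ by \cite[Proposition 2.2]{Ko1}. The operator $\mathcal D$ divides the integrand by $\zeta$, so for $\tau=2$ it equals $\mathcal D\mathbb A$. In both cases the claim now follows from \eqref{norm2}.
\end{proof}

\section{Some Bounds for Grassmann Integrals}

In this section we prove Proposition \ref{rep}. As in \cite{Sh}, we write $f$ as a Grassmann integral and express its Gaussian part as an integral over unitary matrices. The remaining part now involves full moment tensors, about which only \eqref{Q} is known. We control it by treating it as an operator on fermionic Fock space.

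For a tensor $h$, let $\|h\|_2$ be the Euclidean norm of its entries. If $h$ has order at least two, let $\|h\|_*$ be the largest $\|\cdot\|_2$-norm obtained by contracting any two of its indices with a matrix $A$ with $\|A\|_2\le1$. The following facts are immediate on viewing tensors as matrices. A contraction of $h$ with another tensor $h'$ has norm at most $\|h\|_2\|h'\|_2$. If exactly two pairs of indices are contracted, the norm is at most $\|h\|_*\|h'\|_2$. Applying a matrix to one index of $h$ multiplies $\|h\|_2$ and $\|h\|_*$ by at most its operator norm.

The symmetric Hermite tensors $\He_s(x)$, $x\in\mathbb R^d$, are defined by
$$e^{t\cdot x-|t|^2/2}=\sum_{s\ge0}\langle\He_s(x),t^{\otimes s}\rangle/s! .$$
We use the classical product formula. A tensor product of Hermite tensors is a sum over all partial pairings of the indices in which no pair lies within one factor. Each pair contributes a Kronecker delta, and the unpaired indices carry a single Hermite tensor.

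Put $H^{(i)}_{2r}:=\ee\He_{2r}(\hat y_i)$. Then $H_0^{(i)}=1$ and $H_2^{(i)}=0$, and $H_4^{(i)}$ is the difference of the fourth moment tensors of $\hat y_i$ and $\hat y_0$.

\begin{lemma}\label{tensor}
Let $0\le u\le r\le k$. Contract the first $2u$ indices of $H_{2r}=H^{(i)}_{2r}$ in pairs with complex matrices $A_1,\dots,A_u$. Then
$$\|H_{2r}(A_1,\dots,A_u,\cdot)\|_2\le C\,d^{(r-u)/2}\prod_{j=1}^u\|A_j\|_2 .$$
In particular, $\|H_4\|_2\le Cd$ and $\|H_4\|_*\le C$.
\end{lemma}

\begin{proof}
Let $Y:=\hat y_i\hat y_i^T-\id=\He_2(\hat y_i)$, and let $Y'$ be an independent copy. By \eqref{Q}, each entry of $Y$ has $L^k$-norm at most $K$. Since $k\ge2$, Minkowski's inequality shows that $\|Y\|_2$ has $L^k$-norm at most $Kd$. Conditioning on $Y'$, we obtain $\|\tr YY'\|_{L^k}\le K^2d$. H\"older's inequality and independence now give
\begin{align*}
\|(\ee Y^{\otimes r})(A_1,\dots,A_u,\cdot)\|_2^2
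&=\ee\Big[(\tr YY')^{r-u}\prod_{j=1}^u\tr(A_jY)\,\overline{\tr(A_jY')}\Big]\\
&\le Cd^{r-u}\prod_j\|A_j\|_2^2 .
\end{align*}
By the product formula, $\ee Y^{\otimes r}-H_{2r}$ is a sum of tensors $\delta_\pi\otimes H_{2r'}$. Here $\pi$ is a nonempty partial pairing of $\{1,\dots,2r\}$ containing no pair $\{2j-1,2j\}$, and $r'=r-|\pi|$. We bound these terms by induction on $r$, the case $r=0$ being trivial.

The pairs of $\pi$ and the pairs $\{2j-1,2j\}$, $j\le u$, which carry the $A_j$, form alternating cycles and paths. Each end of a path is either a free index or an index of $H_{2r'}$; an isolated index counts as a path with one end of each kind. Multiply the matrices $A_j$, or their transposes, along each component. Let $\Pi$ denote the product of the norms $\|A_j\|_2$ on that component.
\begin{itemize}
\item A cycle contains at least two of the $A_j$. It gives a trace of modulus at most $\Pi$.
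\item A path with both ends at $H_{2r'}$ contains at least one $A_j$. It gives a matrix of Hilbert--Schmidt norm at most $\Pi$.
\item Any other path gives a matrix of operator norm at most $\Pi$, and hence of Hilbert--Schmidt norm at most $\sqrt d\,\Pi$.
\end{itemize}
The number of paths with one end of each kind is even, say $2t$. Then $r'-t$ paths have both ends at $H_{2r'}$, and $r-u-t$ paths have two free ends. Since $H_{2r'}$ is symmetric, the induction hypothesis gives the bound $Cd^{t/2}d^{(r-u-t)/2}\prod_j\|A_j\|_2$, as required. The last two assertions are the cases $r=2$, $u=0$ and $r=u=2$.
\end{proof}

Let $\mathcal F$ be the fermionic Fock space over $\mathbb C^D$, with annihilation operators $\fa_j^-=\fa_j$ and creation operators $\fa_j^+=\fa_j^*$. Let $\mathcal F_p$ be the subspace with at most $p$ particles, and let $\|\cdot\|_{(p)}$ be the norm of an operator restricted to $\mathcal F_p$. Colons denote normal ordering: creation operators are moved to the left, with the sign of the permutation. For a tensor $h$ of order $\ell$ and a fixed $\epsilon\in\{+,-\}^\ell$, put
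$$\Op(h):=\sum_{j_1,\dots,j_\ell}h_{j_1\dots j_\ell}\no{\fa_{j_1}^{\epsilon_1}\cdots\fa_{j_\ell}^{\epsilon_\ell}} .$$

\begin{lemma}\label{fock}
For even $\ell\ge2$ and $p\ge1$, with constants independent of $D$,
\begin{align}
\|\Op(h)\|_{(p)}&\le C_\ell\,p^{\ell/4}\|h\|_2,\label{fock1}\\
\|\Op(h)\|_{(p)}^2&\le C_\ell\,p^{\ell/2}\big(\|h\|_2\|h\|_*+p^{-1/2}\|h\|_2^2\big).\label{fock2}
\end{align}
\end{lemma}

For operators which conserve the particle number, \eqref{fock1} is due to \textsc{Christiansen} \cite{Ch} for $\ell=4$ and to \textsc{Visconti} \cite{Vi} in general. We give a proof covering all $\epsilon$. The use of an anticommutator in the proof of \eqref{fock2} goes back to \textsc{Bell} \cite{Be}; see also \cite{Ch,HO}.

\begin{proof}
The operator $\Op(h)$ maps $\mathcal F_p$ into $\mathcal F_{p+\ell}$, and the norm of a matrix is at most twice its numerical radius. It therefore suffices to bound $|\langle\Phi,\Op(h)\Phi\rangle|$ for all $p$ and all unit vectors $\Phi\in\mathcal F_p$. By the Cauchy--Schwarz inequality, \eqref{fock1} follows from
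\begin{equation}\label{Al}
Q_\ell:=\sum_{\epsilon}\sum_{j_1,\dots,j_\ell}\big|\langle\Phi,\no{\fa_{j_1}^{\epsilon_1}\cdots\fa_{j_\ell}^{\epsilon_\ell}}\Phi\rangle\big|^2\le C_\ell\,p^{\ell/2}.
\end{equation}

On $\mathcal F\otimes\mathcal F$, write $\fa_j$ for $\fa_j\otimes\id$ and put $\fb_j:=\mathsf P\otimes\fa_j$, where $\mathsf P$ is the parity operator. Together these operators satisfy the canonical anticommutation relations. Let $N_\pm$ be the number operators of the modes $(\fa_j\pm i\fb_j)/\sqrt2$, summed over $j$. Then $N:=N_++N_-$ is the total particle number, and
$$L:=N_+-N_-=i\sum_j(\fa_j^*\fb_j+\fa_j\fb_j^*).$$
Expanding the power, we find
$$\no{L^\ell}=i^\ell\sum_\epsilon\sum_{j_1,\dots,j_\ell}\no{\fa_{j_1}^{\epsilon_1}\cdots\fa_{j_\ell}^{\epsilon_\ell}}\;\no{\fb_{j_\ell}^{-\epsilon_\ell}\cdots\fb_{j_1}^{-\epsilon_1}} .$$
So for even $\ell$, the expectation of $\no{L^\ell}$ in the state $\Phi\otimes\Phi$ is $(-1)^{\ell/2}Q_\ell$. On the other hand,
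$$\sum_{\ell\ge0}\frac{t^\ell}{\ell!}\no{L^\ell}=(1+t)^{N_+}(1-t)^{N_-}
=\exp\big(L\operatorname{artanh}t+\tfrac12N\log(1-t^2)\big).$$
Thus $\no{L^\ell}-L^\ell$ is a fixed linear combination of monomials $L^uN^v$ with $u<\ell$ and $u+2v\le\ell$. The operators $L$ and $N$ commute. For even $\ell$, Young's inequality gives
\begin{equation}\label{sandwich}
\tfrac12L^\ell-C_\ell\,p^{\ell/2}\le\no{L^\ell}\le\tfrac32L^\ell+C_\ell\,p^{\ell/2}
\qquad\text{on }\{N\le2p\}.
\end{equation}
If $\ell\equiv2\pmod4$, the middle term has expectation $-Q_\ell\le0$. Hence the expectation of $L^\ell$ is at most $C_\ell p^{\ell/2}$. By H\"older's inequality, this bound extends to all even $\ell$. Using \eqref{sandwich} once more, we obtain \eqref{Al}.

To prove \eqref{fock2}, we may assume $\epsilon_1=+$, taking the adjoint and permuting indices if necessary. Then $\Op(h)=\sum_j\fa_j^*T_j$, where $T_j$ is normally ordered and of odd order $\ell-1$. Consequently,
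$$|\langle\Phi,\Op(h)\Phi\rangle|^2\le\sum_j\|\fa_j\Phi\|^2\sum_j\|T_j\Phi\|^2
\le p\,\Big\langle\Phi,\sum_j(T_j^*T_j+T_jT_j^*)\Phi\Big\rangle .$$
Bring the last sum into normal order by Wick's theorem. The two terms without contractions cancel, because $\ell-1$ is odd. What remains is a bounded number of operators $\pm\Op(h')$ of order $2\ell-2s$. Here $h'$ is a contraction of $\bar h$ with $h$ over $s\ge2$ pairs of indices, the index $j$ included. By \eqref{fock1}, which is trivial for order zero, each has expectation at most $C_\ell p^{(\ell-s)/2}\|h'\|_2$ in modulus. Now use $\|h'\|_2\le\|h\|_2\|h\|_*$ for $s=2$ and $\|h'\|_2\le\|h\|_2^2$ for $s\ge3$.
\end{proof}

We next introduce the Grassmann integral. Let $\bar\psi_a,\psi_a$, $1\le a\le k$, be columns of $m$ anticommuting generators each. Normalize the Berezin integral so that $\int\exp(\sum_a\bar\psi_a^TA_a\psi_a)=\prod_a\det A_a$. Write $\Psi_{2a-1}:=\bar\psi_a$ and $\Psi_{2a}:=\psi_a$. For $A\in\mathcal M$ and an $m\times m$ matrix $Q$, symmetric in the real case, put
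$$[A,Q]:=\sum_{a,b}A_{ab}\,\bar\psi_a^TQ\psi_b\quad(\tau=1),\qquad
[A,Q]:=\frac12\sum_{\alpha,\beta}(JA)_{\alpha\beta}\Psi_\alpha^TQ\Psi_\beta\quad(\tau=2).$$
Define columns $\eta_1,\dots,\eta_{2k}$ of length $d$ by requiring, for all vectors $y$, that
$$\eta_{2a-1}^T\hat y=\bar\psi_a^T\Sigma^{1/2}y,\qquad\eta_{2a}^T\hat y=y^*\Sigma^{1/2}\psi_a .$$
Each $\eta_\alpha$ arises from the column of all $D:=2km$ generators by applying a matrix of bounded operator norm. Since linear forms in the generators square to zero, the independence of the $y_i$ gives
\begin{equation}\label{berezin}
f=(\Det\Lambda)^{m-n}\int e^{[\id,\id]}\prod_{i=1}^nR_i,\qquad
R_i:=\ee\prod_{a=1}^k\Big(\lambda_a-\frac{(\eta_{2a-1}^T\hat y_i)(\eta_{2a}^T\hat y_i)}n\Big).
\end{equation}
Define $R_0$ by the same formula, with the Gaussian vector $\hat y_0$.

Let $S_{\alpha\beta}:=\eta_\alpha^T\eta_\beta/n$. For $I=\{\alpha_1<\dots<\alpha_{2r}\}$, write
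$$H(\eta_I):=\sum_{j_1,\dots,j_{2r}}H_{j_1\dots j_{2r}}\,\eta_{\alpha_1,j_1}\cdots\eta_{\alpha_{2r},j_{2r}}.$$
Multiply out $R_i$ and apply the product formula to the tensor powers of $\hat y_i=\He_1(\hat y_i)$. The complete pairings add up to $R_0$. Since $H_2^{(i)}=0$, we obtain
\begin{equation}\label{W}
W_i:=n(R_i-R_0)=\sum_{r=2}^k\ \sum_{I\subset\{1,\dots,2k\},\,|I|=2r}n^{1-r}\,p_I(\Lambda,S)\,H_{2r}^{(i)}(\eta_I).
\end{equation}
Here $p_I$ is a polynomial of degree at most $k-r$ which depends only on $k$ and $I$. It collects the pairings that leave exactly the indices in $I$ unpaired.

Enumerate the generators as $\zeta_1,\dots,\zeta_D$. A \emph{Gaussian expectation} $\langle\cdot\rangle$ is a normalized Berezin integral against the exponential of a nondegenerate quadratic form. By Wick's rule, it is determined by the skew-symmetric covariance $\Gamma_{jj'}:=\langle\zeta_j\zeta_{j'}\rangle$. Let $\overline W$ and $\overline H_4$ be the averages of $W_i$ and $H_4^{(i)}$ over $1\le i\le n$, and put
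$$X:=\frac1n\sum_{|I|=4}p_I(\Lambda,\langle S\rangle)\,\overline H_4(\eta_I).$$
Let $\mathfrak m:=\langle X\rangle$. Let $\mathfrak v$ be the sum of those terms in the Wick expansion of $\langle X^2\rangle$ in which every pair joins the two factors.

\begin{lemma}\label{moments}
Suppose that the operator norm of $\Gamma$ and all $|\lambda_a|$ are at most $1/\varepsilon$. Then, for $1\le q\le n$ and any indices $i_1,\dots,i_q$, distinct or not,
\begin{equation}\label{mom1}
|\langle W_{i_1}\cdots W_{i_q}\rangle|\le(C_\varepsilon\,q^{3/4})^q .
\end{equation}
Moreover, $|\mathfrak m|,|\mathfrak v|\le C_\varepsilon$, and for each fixed $q$,
\begin{equation}\label{mom2}
\frac{\langle\overline W^q\rangle}{q!}=\sum_{0\le j\le q/2}\frac{\mathfrak m^{q-2j}}{(q-2j)!}\,\frac{(\mathfrak v/2)^j}{j!}+O_{q,\varepsilon}(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\varepsilon$. We use an operator representation of the kind introduced in \cite{OS}. Since $\Gamma$ is skew-symmetric, the operators $\fa_j^*+\sum_{j'}\Gamma_{jj'}\fa_{j'}$ anticommute. Substituting them for the $\zeta_j$ defines a representation of the Grassmann algebra on $\mathcal F$. In it, $\langle\cdot\rangle$ is the vacuum expectation, because both functionals obey Wick's rule with the same covariance.

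Bring $n^{-r/2}H_{2r}^{(i)}(\eta_I)$ into normal order. A Wick contraction of $\eta_\alpha$ with $\eta_\beta$ is a $d\times d$ matrix of bounded operator norm, hence of Hilbert--Schmidt norm at most $C\sqrt n$. A term with $u$ contractions is therefore a sum of boundedly many operators $\Op(h)$ of order $2r-2u$. Each $h$ is obtained from a tensor
$$n^{-r/2}H_{2r}^{(i)}(A_1,\dots,A_u,\cdot),\qquad\|A_j\|_2\le C\sqrt n,$$
by applying matrices of bounded operator norm to the remaining indices. Lemma \ref{tensor} gives $\|h\|_2\le C$. If $u<r$, the same lemma with $u+1$ matrices gives $\|h\|_*\le Cn^{-1/2}$. For $1\le p\le2kn$ and $r\ge2$, it follows from \eqref{fock2} that
\begin{equation}\label{vertex}
\|n^{1-r}H_{2r}^{(i)}(\eta_I)\|_{(p)}\le Cn^{1-r/2}p^{r/2-1/4}=Cp^{3/4}(p/n)^{r/2-1}.
\end{equation}
Similarly, $S_{\alpha\beta}$ is the bounded constant $\langle S_{\alpha\beta}\rangle$ plus four operators $\Op(h)$ of order two with $\|h\|_2\le Cn^{-1/2}$. By \eqref{fock1},
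\begin{equation}\label{Sbound}
\|S_{\alpha\beta}-\langle S_{\alpha\beta}\rangle\|_{(p)}\le C(p/n)^{1/2}.
\end{equation}
Each $W_i$ has degree at most $2k$ in the generators. When $W_{i_1}\cdots W_{i_q}$ is applied to the vacuum, all intermediate vectors thus lie in $\mathcal F_{2kq}$. By \eqref{W}--\eqref{Sbound} with $p=2kq$, each $W_i$ increases the norm by a factor of at most $Cq^{3/4}$. This proves \eqref{mom1}.

Now fix $q$. By \eqref{vertex} and \eqref{Sbound}, we have $\overline W=X+O(n^{-1/2})$ on $\mathcal F_{2kq}$. By Lemma \ref{tensor}, the tensor $h:=\overline H_4/n$ satisfies $\|h\|_2\le C$ and $\|h\|_*\le C/n$. This shows that $\mathfrak m$ and $\mathfrak v$ are bounded. It also shows that the terms with exactly one contraction in the normal ordering of $X$ are $O(n^{-1/2})$ on $\mathcal F_{2kq}$. Hence
\begin{equation}\label{reduce}
\langle\overline W^q\rangle=\big\langle(\mathfrak m+\no X)^q\big\rangle+O(n^{-1/2}).
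\end{equation}

By Wick's rule, $\langle(\no X)^b\rangle$ is a sum over $4$-regular multigraphs without loops on $b$ vertices. Up to a bounded coefficient, each term is a complete contraction of $b$ copies of $h$, with matrices of bounded operator norm on the edges. Suppose that two vertices are joined by exactly $s\in\{1,2,3\}$ edges. Regard $h$ as a matrix with $s$ row indices and $4-s$ column indices. Its operator norm is at most $\|h\|_*$ for $s=2$. It is at most $\sqrt d\,\|h\|_*$ for $s=1,3$, because $\|h(x,\cdot)\|_2^2=\sum_j\|h(x\otimes e_j,\cdot)\|_2^2$. Merging the two vertices therefore gives a tensor of norm $O(n^{-1/2})$. Merge the other vertices into it one at a time, each time contracting all connecting edges. Every step costs a bounded factor, so the term is $O(n^{-1/2})$. This is the contraction argument familiar from the fourth moment theorem \cite{NP}.

In the remaining graphs, the vertices are matched in couples, each joined by four edges. As $X$ is even, each matching contributes $\mathfrak v^{b/2}$. Up to $O(n^{-1/2})$, the moment $\langle(\no X)^b\rangle$ is thus $(b-1)!!\,\mathfrak v^{b/2}$ for even $b$ and $0$ for odd $b$. Inserting this into \eqref{reduce} gives \eqref{mom2}.
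\end{proof}

\begin{proof}[Proof of Proposition \ref{rep}]
Summing the complete pairings in \eqref{berezin} gives
$$R_0=\Pf\Big(\bigoplus_{a=1}^k\begin{pmatrix}0&\lambda_a\\-\lambda_a&0\end{pmatrix}-S\Big).$$
In the complex case, $S_{\alpha\beta}=0$ when $\alpha$ and $\beta$ have the same parity, and we put $T_{ba}:=S_{2a-1,2b}$. In the real case we put $T:=-SJ$, so that $J(\Lambda-T)=J(J\Lambda-S)J^T$. In both cases, $T$ is an element of $\mathcal M$ with even Grassmann entries, and
$$R_0=\Det(\Lambda-T),\qquad n\Tr(TV)=[V,\Sigma]\quad(V\in\mathcal M).$$
We use the known identity
\begin{equation}\label{boson}
(\Det A)^l=c_l\int(\Det U)^{-l}e^{\Tr AU}\,dU\qquad(A\in\mathcal M,\ l=0,1,2,\dots).
\end{equation}
It expresses the ratio of the Fock norm to the Shilov boundary norm of $\Det^l$ for the complex and quaternionic Hermitian matrices \cite[Chapter XII]{FK}. It is also the purely fermionic case of superbosonization \cite{LSZ}; for $\tau=1$ see \cite[Lemma 1]{Sh}. As an identity of entire functions, it remains valid for even Grassmann entries.

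Expand $\prod_i(R_0+W_i/n)$ in \eqref{berezin}, and apply \eqref{boson} to $R_0^{n-q}$ with $A=n\rho(\Lambda-T)$. This yields \eqref{intrep} with
\begin{equation}\label{F}
F(V,\Lambda):=\sum_{q=0}^n\omega_q\frac{(\Det V)^q}{n^q}\sum_{i_1<\dots<i_q}\int e^{[\id,\id]-[V,\Sigma]}\,W_{i_1}\cdots W_{i_q},
\end{equation}
where $\omega_q:=n^{kq}c_{n-q}/c_n$. We have $\omega_q\to1$ for fixed $q$, and $\omega_q\le e^{kq}$ because $n!/(n-q)!\ge(n/e)^q$.

We prove (a). Diagonalizing $V$ and $\Sigma$ amounts to a unitary substitution of the generators with determinant $1$. It turns the exponent in \eqref{F} into $\sum_{j,a}t_{ja}\bar\psi'_{ja}\psi'_{ja}$ with $t_{ja}=1-\sigma_jv_a$. Regard the Berezin integral as a polynomial in independent variables $t_{ja}$, keeping the $W_i$ fixed. By the maximum principle, we may move those $t_{ja}$ with $|t_{ja}|<\varepsilon$ to points of the circle $|t|=\varepsilon$ without decreasing its modulus. The integral is then $\prod t_{ja}$ times a Gaussian expectation whose covariance has norm at most $1/\varepsilon$. By \eqref{mom1}, the $q$th term of \eqref{F} is therefore bounded by
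\begin{equation}\label{term}
\frac{(C_\varepsilon\,q^{3/4})^q}{q!}\prod_{a,j}\max\{|1-\sigma_jv_a|,\varepsilon\}.
\end{equation}
These bounds are summable in $q$, which gives (a).

We prove (b). By (a) and \eqref{reg}, the quotient in (b) is holomorphic and bounded, uniformly in $n$ and $g$, on a polydisc of fixed radius around $v_a=w_a$, $\lambda_a=\xi$. By Cauchy's estimate, it suffices to evaluate it at the center. There,
$$R_i=\xi^k\,\ee\exp\big(-[\id,\Sigma^{1/2}y_iy_i^*\Sigma^{1/2}]/(n\xi)\big)\qquad(0\le i\le n).$$
The substitution associated with $g$ replaces every $[A,Q]$ by $[g^*Ag,Q]$, so it leaves all $W_i$ unchanged. We may therefore take $V=\diag(w_1,\dots,w_k)$.

Let $\langle\cdot\rangle$ be the Gaussian expectation with exponent $\sum_a\bar\psi_a^T(\id-w_a\Sigma)\psi_a$. For fixed $q$, only $O(n^{q-1})$ tuples $(i_1,\dots,i_q)$ contain a repetition. Hence \eqref{mom1} gives
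$$n^{-q}\sum_{i_1<\dots<i_q}\langle W_{i_1}\cdots W_{i_q}\rangle=\langle\overline W^q\rangle/q!+O(1/n).$$
By \eqref{mom2} and the majorant \eqref{term}, the quotient in (b) equals
\begin{equation}\label{expo}
\exp\big(\mathfrak m\Det V+\tfrac12\mathfrak v(\Det V)^2\big)+o(1).
\end{equation}

It remains to compute $\mathfrak m$ and $\mathfrak v$. Put $\bar\chi_a^T:=\bar\psi_a^T\Sigma^{1/2}$ and $\chi_a:=\Sigma^{1/2}\psi_a$. Up to antisymmetry, their only nonzero covariances are
$$\langle\bar\chi_{ia}\chi_{ja}\rangle=w_a^{-1}(M_{w_a})_{ji}.$$
Thus $\langle S\rangle$ vanishes outside the blocks $\{2a-1,2a\}$. The equation $z(w_a)=\xi$ says that $\xi-\langle S_{2a-1,2a}\rangle=1/w_a$. If $I$ is not a union of blocks, every pairing in $p_I$ contains a pair joining two blocks, so $p_I(\xi,\langle S\rangle)=0$. If $I$ is the union of the blocks $a$ and $b$, then $p_I(\xi,\langle S\rangle)=\prod_{c\ne a,b}w_c^{-1}$. Therefore
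$$X\Det V=\frac1n\sum_{a<b}w_aw_b\sum_{i,i',j,j'}\mathcal C_{(i,i'),(j,j')}\;\bar\chi_{ia}\chi_{ja}\bar\chi_{i'b}\chi_{j'b}.$$
Taking the expectation gives
$$\mathfrak m\Det V=\frac1n\sum_{a<b}\tr\big[\mathcal C(M_{w_a}\otimes M_{w_b})\big].$$
In $\mathfrak v$, two summands can be completely paired with each other only if they belong to the same $(a,b)$. The pairing is then unique. It carries one minus sign for $a$ and one for $b$, and so
$$\mathfrak v(\Det V)^2=\frac1{n^2}\sum_{a<b}\tr\big[(\mathcal C(M_{w_a}\otimes M_{w_b}))^2\big].$$
By \eqref{B}, the exponent in \eqref{expo} is $\sum_{a<b}B(w_a,w_b)$. This proves (b).
\end{proof}

\end{document}
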